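# Minimax rates for conditional quantile forecasts of time series that pass every backtest

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a conditional quantile can be forecast on $m$ consecutive days, after $n\ge m$ days of observation, if its violations must pass every backtest of the martingale hypothesis up to a fixed size distortion. The data follow a nonparametric regression or autoregression with $d$ covariates and bounded range. Densities are bounded above and below, and the conditional distribution function is $s$-Hölder in the covariates. Forecasts may be randomized, and backtests see only the test period. We determine the minimax mean squared error up to logarithmic factors, outside a logarithmic window around $m=n^{2s/(2s+d)}$. Below this horizon the usual rate is attainable. Above it, the rate for autoregression is $\min\{1,\,m^{d/(2s)}/n+(m/n)^2\}$, so that its exponent jumps when $s>d$. For regression the term $(m/n)^2$ is absent unless the tests see the responses. If the tests also see the forecasts, no method passes them all beyond the horizon.

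Keywords: backtesting, conditional quantile, minimax rate, quantile autoregression, time series, value-at-risk

## 1 Introduction

Let $(Y_t,\mathbf X_t)$ be a stationary time series in which $\mathbf X_t\in\mathbf R^d$ is observed before $Y_t$. Suppose that $Y_t$, given $\mathbf X_t$ and the past, has distribution function $F_{\mathbf X_t}$, and let $\mu_\theta(\mathbf x)$ be the $\theta$-quantile of $F_{\mathbf x}$, $0<\theta<1$. The two basic cases are regression with i.i.d. pairs, and autoregression, where $\mathbf X_t=(Y_{t-1},\dots,Y_{t-d})$.

After $n$ observations, a forecaster issues estimates $q_t$ of $\mu_\theta(\mathbf X_t)$ for $t=n+1,\dots,n+m$. In risk management these are value-at-risk (VaR) forecasts. They are judged by their violations, or hits, $I_t=\mathbf 1\{Y_t\le q_t\}$. A backtest is a test of

$$P(I_t=1\mid\mathcal G_t)=\theta,\qquad t=n+1,\dots,n+m, \tag{1.1}$$

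where $\mathcal G_t$ is what the tester knows just before $Y_t$ is revealed (Christoffersen, 1998; Engle and Manganelli, 2004; Berkowitz et al., 2011).

Franke, Mwita and Wang (2013), following Cai (2002), estimate $\mu_\theta$ by inverting a kernel estimate of $F_{\mathbf x}$. They derive convergence rates, treating exogenous and lagged covariates together, and then assess the estimate on stock returns by a test of (1.1). This raises the question whether the two criteria are compatible. For how long can nonparametric forecasts be guaranteed to pass backtests, and how much accuracy does the guarantee cost?

We answer this for Hölder classes of any order $s$, with densities bounded above and below and with tests that use the test period only. Up to roughly $n^{2s/(2s+d)}$ days, the guarantee costs nothing in rate. Afterwards two terms enter the mean squared error. The first, $m^{d/(2s)}/n$, comes from keeping the bias undetectable. The second, $(m/n)^2$, appears when the tester sees the responses, as is unavoidable with lagged covariates. A response close to the quantile, together with its hit, reveals part of the estimation error, and so the estimation sample is gradually used up. Regression and autoregression can therefore have polynomially different rates in this problem, although in related smooth models they are asymptotically equivalent experiments (Grama and Neumann, 2006).

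The closest earlier work is of three kinds. Escanciano and Olmo (2010) and Barendse et al. (2019) correct particular backtests for parametric estimation error, whereas we leave the tests unchanged and optimize over forecasters. Sandroni (2003) showed that a randomizing forecaster can pass a test announced in advance, whereas here one forecaster must pass all tests. Finally, conformal predictors have exactly independent hits for exchangeable data, also conditionally on a finite partition of the covariate space (Vovk et al., 2005). For Markov processes, Dai et al. (2026) prove asymptotic validity of a single prediction interval. Gui et al. (2026) and Liu (2026) study the cost of long-run coverage constraints, and Antonov et al. (2026) construct tests of (1.1) for different information sets. None of these gives the accuracy attainable under the joint hypothesis (1.1) with continuous covariates.

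Section 2 contains the assumptions and results. Section 3 constructs the forecasts, and Section 4 discusses the consequences for VaR. Proofs are in the appendix.

## 2 Minimax behaviour of quantile forecasts under backtesting

Fix $s>0$, $L>0$ and $\Lambda>1$, and put $r=\lceil s\rceil-1$.

**(A1)** $Y_t\in[0,1]$ and $\mathbf X_t\in[0,1]^d$. Every $F_{\mathbf x}$ has a density with values in $[1/\Lambda,\Lambda]$.

**(A2)** For every $y$, the function $\mathbf x\mapsto F_{\mathbf x}(y)$ has partial derivatives up to order $r$. Those of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$.

We consider two models. Each consists of all processes satisfying (A1), (A2) and one of the following conditions.

**(R)** The pairs $(Y_t,\mathbf X_t)$ are i.i.d., and $\mathbf X_t$ has a density with values in $[1/\Lambda,\Lambda]$.

**(AR)** $\{Y_t\}$ is a stationary Markov chain of order $d$, and $\mathbf X_t=(Y_{t-1},\dots,Y_{t-d})$.

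A *forecaster* computes $q_t\in[0,1]$ from $\mathbf X_t$, all earlier observations and independent auxiliary randomness. It may use $n$, $m$ and the constants of the model. Its risk is

$$\frac1m\sum_{t=n+1}^{n+m}E\big(q_t-\mu_\theta(\mathbf X_t)\big)^2 .$$

The tester receives a *record* of the days $n+1,\dots,n+m$ at one of three levels:

- level 1: $(\mathbf X_t,I_t)$;
- level 2: $(\mathbf X_t,I_t,Y_t)$;
- level 3: $(\mathbf X_t,q_t,I_t,Y_t)$.

The $\sigma$-algebra $\mathcal G_t$ is generated by the record before day $t$, by $\mathbf X_t$ and, at level 3, by $q_t$. In model (AR), levels 1 and 2 have the same $\mathcal G_t$.

A *null law* is any law of the record that satisfies (1.1). A *backtest of size* $\alpha$ rejects with probability at most $\alpha$ under every null law. A forecaster is *$\varepsilon$-valid* if, for every process in the model and every $\alpha$, every backtest of size $\alpha$ rejects with probability at most $\alpha+\varepsilon$.

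Fix $0<\varepsilon<1/2$. Let $R_i=R_i(n,m)$ be the infimum of the maximal risk over all forecasters that are $\varepsilon$-valid at level $i$, with $\inf\emptyset=\infty$. Then $R_1\le R_2\le R_3$. The *trivial forecaster* independently announces 1 with probability $\theta$ and 0 otherwise. It is valid at level 2, so $R_2\le1$.

Write $\rho_n=n^{-2s/(2s+d)}$ for the usual minimax rate (Stone, 1982). Positive constants $c,C$ depend only on $\theta,d,s,L,\Lambda,\varepsilon$ and may change from line to line. Throughout, $n\ge C$ and $1\le m\le n$.

**Theorem 2.1.** *In both models, every forecaster has maximal risk at least $c\rho_n$. If $m\ge C/\rho_n$, then*

$$R_1\ge c\min\Big\{1,\frac{m^{d/(2s)}}n\Big\},\qquad R_2\ge c\min\Big\{1,\frac{m^{d/(2s)}}n+\frac{m^2}{n^2}\Big\}, \tag{2.1}$$

*and no forecaster is $\varepsilon$-valid at level 3. In model (AR), the bound for $R_2$ also holds for $R_1$.*

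For the upper bounds put $n_*=n$ in model (R) and $n_*=n/\log n$ in model (AR).

**Theorem 2.2.**

*(i) In both models, $R_3\le C\rho_{n_*}$ if $m\le c/\rho_{n_*}$.*

*(ii) In both models,*

$$R_2\le C(\log n)^6\Big(\rho_n+\frac{m^{d/(2s)}}n+\frac{m^2}{n^2}\Big).$$

*(iii) In model (R), if $m^{d/(2s)}\le cn/(\log n)^2$, then*

$$R_1\le C\Big(\rho_n+\frac{m^{d/(2s)}}n\Big).$$

*Without the condition on $m$, this holds with an additional factor $(\log n)^2$.*

*In each case the record of the forecaster is within $\varepsilon$ of a null law in total variation. In (iii), this is the law under which the hits are i.i.d. and independent of all covariates.*

The two theorems determine the exponents.

**Corollary 2.1.** *Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1$, and let $\gamma_0=2s/(2s+d)$. If $\gamma<\gamma_0$, then $R_i=n^{-\gamma_0+o(1)}$ at all levels in both models. If $\gamma>\gamma_0$, then $R_3=\infty$, and for $i=1,2$*

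$$\lim_{n\to\infty}\frac{-\log R_i}{\log n}=\begin{cases}\big(1-\frac{\gamma d}{2s}\big)_+&\text{in model (R) at level 1,}\\[4pt] \min\big\{\big(1-\frac{\gamma d}{2s}\big)_+,\ 2(1-\gamma)\big\}&\text{otherwise.}\end{cases}$$

The first exponent tends to $\gamma_0$ as $\gamma\downarrow\gamma_0$. The second tends to $2\min(s,d)/(2s+d)$. Thus, for $s>d$, the minimax exponent of the autoregression is discontinuous in the length of the backtest.

The term $m^{d/(2s)}/n$ is the variance of a local estimate with bias $m^{-1/2}$. Its necessity is a sequential counterpart of the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023).

The term $(m/n)^2$ has a different origin. Informally, a valid forecast must follow small changes of the quantile. If its spread is $D$, each pair $(Y_t,I_t)$ then discloses as much information as about $1/D$ observations contain. Only $n+m$ observations exist, so $m/D$ is at most of order $n$.

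It matters that the tester does not receive the estimation sample. If that sample is added to the level 2 record, every $\varepsilon$-valid forecaster has maximal risk at least $c$ once $m\ge C/\rho_n$. This is shown at the end of Section A.2.

## 3 Construction of the forecasts

Like Franke et al. (2013), we invert a local estimate of $F_{\mathbf x}$. Our estimate is built from waiting times, as in inverse sampling (Haldane, 1945). Cell probabilities then become the natural parameters of an exponential family, and the bias of the inversion can be removed by an integration by parts of the kind used by Hudson (1978).

### 3.1 States

Divide $[0,1]^d$ into cubes of side $h$, with $1/h$ an integer, and $[0,1]$ into $K$ equal cells. Each cube will receive $S\ge1$ independent estimates. For suitable constants we require

$$K\ge C\log n,\qquad Kh^s\le c,\qquad SK^2\le c\,n_*h^d. \tag{3.1}$$

**Lemma 3.1.** *There are an integer $J=J(s,d)$ and known functions $\lambda_1,\dots,\lambda_J$, bounded by $C$, with the following properties under (3.1).*

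*(a) For each cube there are distribution functions $G_1,\dots,G_J$, with densities in $[1/\Lambda,\Lambda]$, such that $\bar F_{\mathbf x}=\sum_j\lambda_j(\mathbf x)G_j$ satisfies $\sup_y|\bar F_{\mathbf x}(y)-F_{\mathbf x}(y)|\le Ch^s$ on the cube.*

*(b) Let $G_{jl}$ be the mass of cell $l$ under $G_j$. From the first $n$ observations and auxiliary randomness one can compute $S$ arrays $\tau=(\tau_{jl})_{j\le J,\,l\le K}$ for each cube. Jointly with the test period data, they are within $n^{-2}$ in total variation of arrays that are mutually independent, independent of those data, and have density*

$$p(\tau)\propto e^{-G\cdot\tau}\prod_{j,l}\tau_{jl}^{K-1},\qquad G\cdot\tau=\sum_{j,l}G_{jl}\tau_{jl},\quad \tau_{jl}>0. \tag{3.2}$$

We call such an array a *state*.

### 3.2 Randomized inversion

Fix $\mathbf x$ and a state of its cube. Define

$$A_{jl}=\frac{K-1}{\tau_{jl}},\qquad v_k=\big(\lambda_j(\mathbf x)\mathbf 1\{l\le k\}\big)_{j,l},\qquad \widehat F(k)=A\cdot v_k .$$

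Under (3.2), $\widehat F(k)$ is unbiased for $G\cdot v_k=\bar F_{\mathbf x}(k/K)$. We use the indices from $k_-=\lfloor\theta K/(2\Lambda)\rfloor$ to $k_+=K-\lfloor(1-\theta)K/(2\Lambda)\rfloor$.

Suppose that $\widehat F$ is strictly increasing on these indices. Draw a standard logistic variable $\xi$, and let $z$ be $\theta+\xi/K$ clipped to $[\widehat F(k_-),\widehat F(k_+)]$. Take two adjacent indices whose values of $\widehat F$ enclose $z$. Choose one of them at random so that the mean value of $\widehat F$ is $z$. If the result is $k$, we call $k/K$ the *ordinary forecast*.

Let $P_k(\tau)$ be the probability of the index $k$. Let $\partial_k$ denote the derivative with respect to $\tau$ in direction $v_k$, and put

$$\beta_k=\widehat F(k)+\partial_k\log P_k,\qquad \pi=\frac1\delta\Big(\theta-(1-\delta)\sum_kP_k\beta_k\Big),\qquad \delta=\frac{C_1}{K^2}, \tag{3.3}$$

with a large constant $C_1$.

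The *basic forecast* is defined as follows. An independent coin declares the day *extreme* with probability $\delta$. On an extreme day we announce 1 with probability $\pi(\tau)$, clipped to $[0,1]$, and 0 otherwise. On other days we announce the ordinary forecast. If $\widehat F$ is not strictly increasing, we use $k=k_-$ and $\pi=\theta$.

### 3.3 Reusing a state

Repeated use of a state makes the hits dependent. We have two remedies.

**Updating (level 1).** After an ordinary forecast $k/K$, move the state along a line for a random time $T$.

- If $I=1$, set $\tau'=\tau-Tv_k$, where $T$ has hazard rate $\beta_k(\tau-uv_k)$ at time $u$.
- If $I=0$, set $\tau'=\tau+Tv_k$, where $T$ has hazard rate $1-\beta_k(\tau+uv_k)$ at time $u$.

Set $\tau'=\tau$ on extreme days. Do the same if the motion lasts until time $K$, or meets a point where $\beta_k$ is undefined or outside $(0,1)$.

The rule does not involve $G$. Like the update behind recursive residuals (Brown et al., 1975), it is designed to make the new state independent of the reported outcome.

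**Lemma 3.2.** *Assume (3.1). Let $\tau$ have density (3.2), and let $q$ be the basic forecast. The following statements hold uniformly in $\mathbf x$.*

*(a) $M(\tau)=E[(q-\mu_\theta(\mathbf x))^2\mid\tau]$ satisfies $EM(\tau)^2\le CK^{-4}$.*

*(b) The ordinary forecast is within $w=C(\log n)/K$ of $\mu_\theta(\mathbf x)$ with probability at least $1-n^{-6}$.*

*(c) Given $(\tau,q)$, let $I$ be Bernoulli with parameter $\bar F_{\mathbf x}(q)$, read as $q$ if $q\in\{0,1\}$. Then the law of $(I,\tau')$ is within $n^{-6}$ of $\mathrm{Bernoulli}(\theta)\otimes p$ in total variation.*

**Discarding (level 2).** Reserve one state in each cube as a pilot, and use the others in succession. On day $t$, work in the cube of $\mathbf X_t$.

1. Draw an ordinary forecast $u_t$ from the pilot, and form the window $[u_t-2w,u_t+2w]$.
2. Draw a basic forecast from the current state. Unless the day is extreme, clip it to the window.
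3. Discard the current state if the day is extreme or $Y_t$ falls in the window.

If a cube has no states left, use the trivial forecaster there.

When a state is kept, the hit is determined by $Y_t$ and the window, so it says nothing about that state. The idea of paying only for informative outcomes is borrowed from the sparse vector technique behind the reusable holdout of Dwork et al. (2015).

## 4 Application

The VaR method of Franke et al. (2013) is a second order smoother, illustrated with one lag. The corresponding case here is $s=2$, $d=1$, with critical horizon $n^{4/5}$. Table 1 gives the rates.

| Setting | $m\ll n^{4/5}$ | $n^{4/5}\ll m\le n$ |
|---|---|---|
| Exogenous covariate, level 1 | $n^{-2/5}$ | $m^{1/8}n^{-1/2}$ |
| Exogenous covariate, level 2 | $n^{-2/5}$ | $m/n$ |
| Lagged return, level 1 or 2 | $n^{-2/5}$ | $m/n$ |
| Either covariate, level 3 | $n^{-2/5}$ | no valid forecaster |

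Table 1: Minimax root mean squared error for $s=2$, $d=1$, ignoring logarithmic factors.

For the autoregression, the best error rises from $n^{-2/5}$ to $n^{-1/5}$ as the horizon is crossed. If the test period is a fixed fraction of the estimation period, no valid forecaster is uniformly consistent. With an exogenous covariate and a level 1 record, the error $n^{-3/8}$ is then still attainable. The CAViaR test used by Franke et al. has the forecast among its regressors, so it belongs to level 3.

These are statements about guarantees over all tests and all processes of the model. The tests in the lower bounds are tailored to the forecaster and to an unfavourable process, so a method may well pass a particular test on particular data. We have not optimized the constants and make no claim about finite sample performance. The exact logarithmic factors and the behaviour at the critical horizon remain open.

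## A Appendix

### A.1 Backtesting

For a given process and forecaster, put $p_t=P(I_t=1\mid\mathcal G_t)$ and $V=\sum_t(p_t-\theta)^2$. Standard likelihood ratio arguments connect $V$ with validity.

**Lemma A.1.** *(a) The record is within $\{EV/(2\theta(1-\theta))\}^{1/2}$ of a null law in total variation.*

*(b) If the forecaster is $\varepsilon$-valid, then $P(V\ge x)\le\varepsilon+2e^{-x/4}$ for all $x>0$.*

**Proof.** (a) Factor the law of the record into conditional laws, in the order in which its entries are listed in Section 2. Replace each conditional law of a hit by Bernoulli$(\theta)$ and keep the others. The result is a null law. By the chain rule, the Kullback–Leibler divergence to it is at most $EV/(\theta(1-\theta))$. Now apply Pinsker's inequality.

(b) Regard the $p_t$ as fixed functions of the record, and let

$$Z=\prod_t\Big(\frac{p_t}\theta\Big)^{I_t}\Big(\frac{1-p_t}{1-\theta}\Big)^{1-I_t}.$$

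Under every null law $EZ=1$. Hence rejecting when $Z\ge e^{x/2}$ is a backtest of size $e^{-x/2}$. Since

$$\sqrt{p\theta}+\sqrt{(1-p)(1-\theta)}\le e^{-(p-\theta)^2/2},$$

we have $E[Z^{-1/2}e^{V/2}]\le1$ under the true law. Thus $P(V\ge x,\ Z<e^{x/2})\le e^{-x/4}$, while validity gives $P(Z\ge e^{x/2})\le\varepsilon+e^{-x/2}$. $\square$

### A.2 Proof of Theorem 2.1

We use a hypercube of alternatives, as in Assouad (1983). Put $\eta=(1-2\varepsilon)/10$ and $\psi(y)=y(1-y)$. Choose $\varphi\in C^\infty(\mathbf R^d)$ with $|\varphi|\le1$, supported by the unit cube and nonzero almost everywhere on it, such that $\int\varphi(\mathbf x)\,dx_d\equiv0$. Choose $\varphi_0>0$ such that $|\varphi|\ge\varphi_0$ on a set of measure at least $1-\eta$. Put $\kappa=\varphi_0\psi(\theta)/4$.

For small $a>0$, divide $[0,1]^d$ into cubes $b$ of side $h\in[Ca^{1/s},2Ca^{1/s}]$. Let $\varphi_b$ be $\varphi$ rescaled to the cube $b$. For signs $\sigma=(\sigma_b)$ define

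$$F^\sigma_{\mathbf x}(y)=y+a\psi(y)\sum_b\sigma_b\varphi_b(\mathbf x).$$

The densities $f^\sigma_{\mathbf x}$ lie in $[1-a,1+a]$, and the quantiles lie within $a$ of $\theta$. Conditions (A1) and (A2) hold if $C$ is large and $a$ is small.

In model (R), take $\mathbf X_t$ uniform. In model (AR), the stationary law of $\mathbf X_t$ is also uniform, because $\int f^\sigma_{\mathbf x}(y)\,dx_d=1$. Let $P_\sigma$ be the joint law of the data and the auxiliary randomness. These laws are mutually equivalent. If $\sigma^b$ denotes $\sigma$ with sign $b$ reversed, the chain rule and $m\le n$ give

$$\mathrm{KL}(P_\sigma,P_{\sigma^b})\le Ca^2nh^d. \tag{A.1}$$

Choose $\sigma$ and a test day $t$ uniformly and independently, and generate the process from $P_\sigma$. Let $\omega$ consist of the auxiliary randomness and all data preceding $Y_t$, so that $\omega$ determines $q_t$. Let $\sigma'$ be $\sigma$ with the sign of the cube containing $\mathbf X_t$ reversed. Denote the law of $(\sigma,t,\omega)$ by $Q$ and that of $(\sigma',t,\omega)$ by $Q'$. We use the Hellinger distance $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Total variation is at most $H$, and $H^2\le\mathrm{KL}$.

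**Lemma A.2.** $H^2(Q,Q')\le Ca^2(nh^d+1)$.

**Proof.** The map $(\sigma,t,\omega)\mapsto(\sigma',t,\omega)$ is an involution. Therefore

$$\frac{dQ'}{dQ}=\prod_{u<t}\frac{f^{\sigma'}_{\mathbf X_u}(Y_u)}{f^{\sigma}_{\mathbf X_u}(Y_u)}.$$

The product of the last $d$ factors is $1+O(a)$. Let $Z_b$ be the product of the remaining factors, with $\sigma^b$ in place of $\sigma'$. Given the data up to day $t-d-1$, the probability of $\mathbf X_t\in b$ is at most $(2h)^d$ in both models. By (A.1),

$$\sum_bE_\sigma\big[\mathbf 1\{\mathbf X_t\in b\}(1-\sqrt{Z_b})^2\big]\le(2h)^d\sum_b\mathrm{KL}(P_\sigma,P_{\sigma^b})\le Ca^2nh^d.$$

Restoring the last $d$ factors changes the constant and adds $O(a^2)$. $\square$

**Proof of Theorem 2.1.** Let $R$ be the maximal risk of the forecaster. Let $\nu_t^\sigma$ be the conditional law of $q_t$ given $\mathcal G_t$ under $P_\sigma$. The conditional hit probability is then $p_t^\sigma=\int F^\sigma_{\mathbf X_t}\,d\nu^\sigma_t$. Consider the event

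$$\mathcal E_0=\Big\{|p_t^\sigma-\theta|\le\kappa a,\quad |p_t^{\sigma'}-\theta|\le\kappa a,\quad \sum_b|\varphi_b(\mathbf X_t)|\ge\varphi_0\Big\}.$$

*Step 1: for a valid forecaster, $Q(\mathcal E_0)\ge4\eta$.* Choose $x$ with $2e^{-x/4}=\eta$, and put $a^2=x/(\eta\kappa^2m)$. Then

$$a^2(nh^d+1)\le C\big(nm^{-1-d/(2s)}+m^{-1}\big). \tag{A.2}$$

By enlarging the constant in the assumption $m\ge C/\rho_n$, we can make this smaller than any prescribed constant. In particular, we may assume $H(Q,Q')\le\eta$.

If $V<x$, at most $\eta m$ days have $|p_t^\sigma-\theta|>\kappa a$. By Lemma A.1(b), the first condition in $\mathcal E_0$ therefore fails with probability at most $\varepsilon+2\eta$. The second fails with probability at most $\varepsilon+3\eta$, because $H(Q,Q')\le\eta$. The third fails with probability at most $\eta$. This proves the claim.

*Step 2: level 3 and the bound $c\rho_n$.* At level 3 we have $p_t^\sigma=F^\sigma_{\mathbf X_t}(q_t)$. On $\mathcal E_0$ this implies $|q_t-\theta|\le a$, hence $\psi(q_t)\ge\psi(\theta)/2$ for small $a$. Then $|p_t^\sigma-p_t^{\sigma'}|\ge4\kappa a$, contrary to the definition of $\mathcal E_0$. So $Q(\mathcal E_0)=0$, and by Step 1 no forecaster is valid at level 3.

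For an arbitrary forecaster and any $m\le n$, take instead $a=c\sqrt{\rho_n}$, with $c$ so small that $H(Q,Q')\le\eta$. At level 3, $|p_t^\sigma-\theta|\le2|q_t-\mu_\theta(\mathbf X_t)|$. If $R\le\eta\kappa^2a^2/4$, Markov's inequality would give $Q(\mathcal E_0)\ge1-4\eta>0$. Hence $R\ge c\rho_n$.

*Step 3: the forecast must follow the sign.* Return to a valid forecaster at level 1 or 2, with $a$ as in Step 1. Put $D^2=2(R+a^2)/\eta$. We may assume $D\le\psi(\theta)/2$, since otherwise $R\ge c$. Write $\nu=\nu_t^\sigma$ and $\nu'=\nu_t^{\sigma'}$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which

$$\int(q-\theta)^2d\nu\le D^2\quad\text{and}\quad\int(q-\theta)^2d\nu'\le D^2.$$

These conditions fail with probabilities at most $\eta$ and $2\eta$. Thus $Q(\mathcal E)\ge\eta$.

On $\mathcal E$ we have $\int\psi\,d\nu\ge\psi(\theta)/2$, and so $|\int(F^\sigma_{\mathbf X_t}-F^{\sigma'}_{\mathbf X_t})\,d\nu|\ge4\kappa a$. Since $|p_t^\sigma-p_t^{\sigma'}|\le2\kappa a$, it follows that

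$$\Big|\int F^{\sigma'}_{\mathbf X_t}\,d(\nu-\nu')\Big|\ge2\kappa a\qquad\text{on }\mathcal E. \tag{A.3}$$

*Step 4: the term $m^{d/(2s)}/n$.* Subtract $F^{\sigma'}_{\mathbf X_t}(\theta)$ from the integrand in (A.3). The new integrand is bounded by $2|q-\theta|$, so Cauchy–Schwarz gives $2\kappa a\le4D\,H(\nu,\nu')$ on $\mathcal E$.

The measures $\nu$ and $\nu'$ are the conditional laws of $q_t$ given $(\sigma,t,\mathcal G_t)$ under $Q$ and $Q'$, respectively. The triangle inequality and data processing therefore give $E_QH^2(\nu,\nu')\le4H^2(Q,Q')$. With Lemma A.2 we obtain

$$D^2\ge\frac c{nh^d+1}.$$

This $c$ does not depend on how small (A.2) was made. Making (A.2) small enough thus gives $a^2\le R$. Hence $R\ge\eta D^2/4$, and the first bound in (2.1) follows.

*Step 5: the term $(m/n)^2$.* Suppose that $\mathcal G_t$ is the $\sigma$-algebra of level 2. This includes level 1 in model (AR). Under $P_\sigma$, the variables $Y_t$ and $q_t$ are independent given $\mathcal G_t$. Given $\mathcal G_t$ and $Y_t=y$, the hit is therefore Bernoulli with parameter $U_t^\sigma(y)=\nu_t^\sigma([y,1])$.

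Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Apply the chain rule to the level 2 record, in the order $\mathbf X_t,Y_t,I_t$, and keep only the terms that come from hits. By data processing,

$$\sum_tE_\sigma\int\mathrm{kl}\big(U_t^\sigma(y),U_t^{\sigma^b}(y)\big)\,dF^\sigma_{\mathbf X_t}(y)\le\mathrm{KL}(P_\sigma,P_{\sigma^b}).$$

Insert $\mathbf 1\{\mathbf X_t\in b\}$ on the left, sum over $b$, average over $\sigma$, and use (A.1). With $U=U_t^\sigma$ and $U'=U_t^{\sigma'}$, this gives

$$E_Q\int_0^1\mathrm{kl}(U,U')\,dy\le Ca^2\,\frac nm. \tag{A.4}$$

The integral in (A.3) equals $\int(U-U')\,dF^{\sigma'}_{\mathbf X_t}$. Hence $\int|U-U'|\,dy\ge\kappa a$ on $\mathcal E$. Since $\mathrm{kl}$ dominates the squared Hellinger distance,

$$|U-U'|^2\le2\,\mathrm{kl}(U,U')\min\{U+U',\ 2-U-U'\}.$$

Moreover, on $\mathcal E$,

$$\int_0^\theta(1-U)\,dy+\int_\theta^1U\,dy=\int|q-\theta|\,d\nu\le D,$$

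and likewise for $U'$. Cauchy–Schwarz now yields

$$\kappa^2a^2\le4D\int_0^1\mathrm{kl}(U,U')\,dy\qquad\text{on }\mathcal E.$$

Taking expectations and using (A.4), we get $D\ge cm/n$. Since $R\ge\eta D^2/4$, this and Step 4 prove the second bound in (2.1). $\square$

If the level 2 record also contains the estimation sample, then $\mathcal G_t$ contains all data preceding $Y_t$. The likelihood ratios between the $P_\sigma$ up to that time are then $\mathcal G_t$-measurable, so $\nu=\nu'$. This contradicts (A.3) unless $R\ge c$, which proves the remark at the end of Section 2.

### A.3 Proof of Theorem 2.2

**Proof of Lemma 3.1.** In model (AR), any $d$ consecutive responses have conditional density at least $\Lambda^{-d}$ given their past. The chain $\{\mathbf X_t\}$ thus satisfies Doeblin's condition, and its stationary density is at least $\Lambda^{-d}$. Keep the pairs at times $\ell,2\ell,\dots\le n-\ell$, where $\ell=\lceil C\log n\rceil$. Up to an error $n^{-3}$ in total variation, they are i.i.d. and independent of the test period data. In both models we may therefore work with at least $cn_*$ i.i.d. pairs whose design density is bounded below.

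Let $w_1,\dots,w_J$ be a basis of the polynomials of degree at most $r$ that consists of strictly positive probability densities on the closed unit cube. Define the polynomials $\lambda_j$ by

$$g(\mathbf x)=\sum_j\lambda_j(\mathbf x)\int gw_j\qquad\text{for all polynomials $g$ of degree at most }r.$$

Divide the unit cube into $N_0$ equal subcubes, and take any point $\mathbf z_i$ in each. As $N_0\to\infty$, the empirical Gram matrix of the basis converges to its Lebesgue Gram matrix, uniformly in the points. For a large fixed $N_0$ there are therefore polynomials $\tilde w_j$, close to $w_j$ and hence positive, such that

$$\frac1{N_0}\sum_i\tilde w_j(\mathbf z_i)g(\mathbf z_i)=\int gw_j$$

for all these $g$. Taking $g=1$ shows that the weights $\tilde w_j(\mathbf z_i)/N_0$ sum to one.

Rescale this construction to each cube of side $h$. Form groups of observations, the $u$-th group containing the $u$-th observation from each subcube. If the sample were continued indefinitely, the groups would be independent, and identically distributed within each cube. By Chernoff's bound, every cube has at least $cn_*h^d$ complete groups, except with probability $n^{-3}$.

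From a group, make one draw of type $j$ by selecting a member with the weights $\tilde w_j(\mathbf z_i)/N_0$ and reporting its response. Let $G_j$ be the law of this draw. It is a mixture of the $F_{\mathbf z}$, so it obeys the density bounds. Replacing $\mathbf z\mapsto F_{\mathbf z}(y)$ by its Taylor polynomial, with error $O(h^s)$, proves (a).

Attach the arrival times of a unit rate Poisson process to successive draws of type $j$. Let $\tau_{jl}$ be the time of the $K$-th arrival in cell $l$. By Poisson splitting, these times are independent gamma variables with shape $K$ and rates $G_{jl}\ge1/(\Lambda K)$. This gives (3.2).

All of them are determined by the first $\lceil4\Lambda K^2\rceil$ draws, except with probability $CKe^{-cK}$. By (3.1), we can allot that many separate groups to every state and every $j$. If the construction fails, use arbitrary states. There are at most $n$ states, so a union bound proves (b). $\square$

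**Proof of Lemma 3.2.** Call $\tau$ *$\zeta$-regular* if $|A_{jl}/G_{jl}-1|\le\zeta$ for all $j,l$. For fixed $\zeta$, this fails with probability at most $CKe^{-cK}$. Fix $\zeta$ small. By (A1), Lemma 3.1(a) and $Kh^s\le c$, every $\zeta$-regular state satisfies

$$\frac cK\le\widehat F(k)-\widehat F(k-1)\le\frac CK,\qquad c\le\widehat F(k_-)\le\theta-c,\qquad \theta+c\le\widehat F(k_+)\le1-c. \tag{A.5}$$

Also $G\cdot v_k\in[c,1-c]$ for $k_-\le k\le k_+$.

*Accuracy.* Let $\Delta=\max_k|\widehat F(k)-G\cdot v_k|$. For a regular state, the error of the ordinary forecast is at most $C(\Delta+(1+|\xi|)/K)$. Hence $M(\tau)\le C(\Delta^2+K^{-2})$. The variables $A_{jl}-G_{jl}$ are independent and centred, with fourth moments $O(K^{-6})$. Doob's inequality gives $E\Delta^4\le CK^{-4}$. Since $M\le1$ for irregular states, (a) follows.

Next, the $\Gamma_{jl}=G_{jl}\tau_{jl}$ are sums of $K$ standard exponentials. With probability at least $1-n^{-7}$, all of them are within $C\sqrt{K\log n}$ of $K$. In that case

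$$A_{jl}-G_{jl}=-G_{jl}\frac{\Gamma_{jl}-K}K+O\Big(\frac{\log n}{K^2}\Big).$$

Bernstein's inequality for the sums of the linear terms, with a union bound over $j$ and $k$, gives $\Delta\le C(\log n)/K$ with probability at least $1-2n^{-7}$. The exponential tail of $\xi$ now gives (b).

*The quantities in (3.3) are probabilities for regular states.* Let $\chi$ be the density of $\theta+\xi/K$. Then $P_k$ is the sum of the two terms

$$|\widehat F(k\pm1)-\widehat F(k)|\int_0^1u\,\chi\big((1-u)\widehat F(k\pm1)+u\widehat F(k)\big)\,du,$$

except that at $k_-$ and $k_+$ one term is replaced by a tail integral of $\chi$. The logarithmic derivatives of $\chi$ and of its tail integrals are bounded by $K$. Consider any direction in which all values of $\widehat F$ change at rate at most $\varrho$. By (A.5), $\log P_k$ changes in that direction at rate at most $CK\varrho$.

Now $\partial A_{jl}/\partial\tau_{jl}=-A_{jl}^2/(K-1)=O(K^{-3})$. It follows that, for all indices $k,k_0$,

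$$|\partial_k\log P_k|\le\frac CK,\qquad|(\partial_k-\partial_{k_0})\log P_k|\le\frac{C|k-k_0|}{K^2}.$$

The first bound and (A.5) give $\beta_k\in(0,1)$.

At the given state, choose $k_0$ with $|\widehat F(k_0)-\theta|\le C/K$. Then $P_k\le Ce^{-c|k-k_0|}$. Since $\sum_kP_k\equiv1$,

$$\sum_k\partial_kP_k=\sum_k(\partial_k-\partial_{k_0})P_k=O(K^{-2}).$$

Moreover, $\sum_kP_k\widehat F(k)=Ez=\theta+O(e^{-cK})$. Thus $\sum_kP_k\beta_k=\theta+O(K^{-2})$, and $\pi\in[0,1]$ if $C_1$ is large.

*Invariance.* Put $W_k(\tau)=P_k(\tau)\prod\tau_{jl}^{K-1}$ and $f_k=G\cdot v_k$. Then $\partial_k\log W_k=\beta_k$.

Let $\tau'$ be $\zeta/2$-regular and let $0<T<K$. The entries of $\tau'$ are of order $K^2$, so the segments from $\tau'$ to $\tau'\pm Tv_k$ are $\zeta$-regular. Integrating the hazard rates shows that the conditional density of $T$ is

$$\beta_k(\tau')\frac{W_k(\tau')}{W_k(\tau)}\quad\text{if }I=1,\qquad\big(1-\beta_k(\tau')\big)e^{-T}\frac{W_k(\tau')}{W_k(\tau)}\quad\text{if }I=0.$$

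Here $\tau=\tau'+Tv_k$ in the first case and $\tau=\tau'-Tv_k$ in the second.

Multiply by $p(\tau)(1-\delta)P_k(\tau)$ and by $f_k$ or $1-f_k$, respectively. The change of variables from $(\tau,T)$ to $(\tau',T)$ has Jacobian one. By (3.2), the joint density of $(k,I,\tau',T)$ is

$$\begin{aligned}&p(\tau')(1-\delta)P_k(\tau')\,\beta_k(\tau')\cdot f_ke^{-f_kT}&&\text{if }I=1,\\&p(\tau')(1-\delta)P_k(\tau')\big(1-\beta_k(\tau')\big)\cdot(1-f_k)e^{-(1-f_k)T}&&\text{if }I=0.\end{aligned}$$

Both exponential densities have mass at least $1-e^{-cK}$ on $(0,K)$. Integrate over $T$, sum over $k$, and add the extreme days. By (3.3),

$$(1-\delta)\sum_kP_k\beta_k+\delta\pi=\theta.$$

Hence, at every $\zeta/2$-regular $\tau'$, the density of $(I,\tau')$ is at least $1-e^{-cK}$ times that of Bernoulli$(\theta)\otimes p$. The total variation distance is therefore at most $CKe^{-cK}\le n^{-6}$. $\square$

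**Proof of Theorem 2.2.** We work with the exactly independent states of Lemma 3.1(b). This changes risks and total variation distances by at most $n^{-2}$.

*(i)* Take $S=1$, $h=1/\lceil n_*^{1/(2s+d)}\rceil$ and $K=\lfloor c(n_*h^d)^{1/2}\rfloor$. Use the basic forecast and never change the states. By Lemma 3.2(a), the risk is at most $C\rho_{n_*}$. At level 3, $|p_t-\theta|\le\Lambda|q_t-\mu_\theta(\mathbf X_t)|$, so $EV\le Cm\rho_{n_*}$. Lemma A.1(a) gives validity.

For (ii) and (iii), let $h$ be the largest reciprocal of an integer not exceeding

$$c\min\{m^{-1/(2s)},\,n^{-1/(2s+d)}\}.$$

By the choice of $c$, the quantity $mh^{2s}$ is as small a constant as we wish. Also $(nh^d)^{-1}\le C(\rho_n+m^{d/(2s)}/n)$.

*(ii)* Put

$$K_0=c\min\Big\{\Big(\frac{n_*h^d}{\log n}\Big)^{1/2},\ \frac{n_*}{m\log n}\Big\}.$$

If $K_0$ is below a sufficiently large multiple of $\log n$, the trivial forecaster satisfies the asserted bound. Otherwise use discarding, with $K=\lfloor K_0\rfloor$ and $S=\lceil C(mh^dw+\log n)\rceil$. Then (3.1) holds if the constant in $K_0$ is small.

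Given the pilots and all events up to day $t-d-1$, a state of a fixed cube is discarded on day $t$ with probability at most $Ch^d(w+\delta)\le Ch^dw$. Split the days into residue classes modulo $d+1$, and apply Chernoff's bound in each. It follows that no cube runs out of states, except with probability $n^{-2}$.

Condition on the pilot states, all pilot draws, all coins for extreme days and all test period data. These variables are independent of the other states, and they determine which state is current on each day. They also determine the hit on every day on which the state was kept. The remaining hits before day $t$ are functions of already discarded states and independent randomization. Consequently, given these variables and all earlier hits, the current state still has density (3.2).

Let $\mathcal H_t$ be generated by $\mathcal G_t$, the pilot states, and the pilot draws and coins before day $t$. If the cube of $\mathbf X_t$ has run out of states, then $P(I_t=1\mid\mathcal H_t)=\theta$. Otherwise, given $\mathcal H_t$, the unclipped forecast has the law considered in Lemma 3.2. By Lemmas 3.1(a) and 3.2(c),

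$$|P(I_t=1\mid\mathcal H_t)-\theta|\le Ch^s+n^{-6}+P(\text{clipping changes }q_t\mid\mathcal H_t).$$

By Lemma 3.2(b), clipping changes $q_t$ with probability at most $2n^{-6}$. Jensen's inequality gives $EV\le Cm(h^{2s}+n^{-6})$, and Lemma A.1(a) gives validity. By Lemma 3.2(a), the risk is at most $CK^{-2}+Cn^{-2}$. This proves (ii).

*(iii)* Use updating with $S=1$ and $K=\lfloor c(nh^d)^{1/2}\rfloor$. The condition on $m$ ensures (3.1). When that condition fails, the trivial forecaster gives the bound with the factor $(\log n)^2$.

Let $P$ be the joint law of covariates, states, forecasts and hits. Let $\bar P$ be the corresponding law when each hit has probability $\bar F_{\mathbf X_t}(q_t)$ instead of $F_{\mathbf X_t}(q_t)$. On extreme days the two probabilities agree. On other days they differ by $O(h^s)$ and lie in $[c,1-c]$. Therefore

$$E_{\bar P}\Big(\frac{dP}{d\bar P}\Big)^2\le(1+Ch^{2s})^m. \tag{A.6}$$

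By the choice of $h$, the laws $P$ and $\bar P$ are within $\varepsilon/2$ in total variation.

Under $\bar P$, condition on all test period covariates. Apply Lemma 3.2(c) day by day to the cube of $\mathbf X_t$. By induction, after $u$ days the hits and the current states of all cubes are within $un^{-6}$ of a product of Bernoulli$(\theta)$ laws and laws (3.2). The actual record is thus within $\varepsilon/2+mn^{-6}+n^{-2}\le\varepsilon$ of the stated null law.

Finally, let $M_t$ be the function $M$ of Lemma 3.2(a), evaluated at $\mathbf X_t$ and the current state. Cauchy–Schwarz and (A.6) give

$$E_P\big(q_t-\mu_\theta(\mathbf X_t)\big)^2=E_PM_t\le C\big(E_{\bar P}M_t^2\big)^{1/2}\le C\big(K^{-4}+mn^{-6}\big)^{1/2}\le\frac C{nh^d}.\qquad\square$$

## References

[1] I. Antonov, S. Mukherjee, R. Pibernik and Y. J. Choe, Bet on features: anytime-valid and feature-aware auditing of conditional quantile forecasters, arXiv:2607.11653, (2026).

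[2] P. Assouad, Deux remarques sur l'estimation, *C. R. Acad. Sci. Paris* **296**, (1983), 1021-1024.

[3] S. Barendse, E. Kole and D. van Dijk, Backtesting value-at-risk and expected shortfall in the presence of estimation error, Tinbergen Institute Discussion Paper 2019-058/III, (2019).

[4] J. Berkowitz, P. Christoffersen and D. Pelletier, Evaluating value-at-risk models with desk-level data, *Management Science* **57**, (2011), 2213-2227.

[5] R. L. Brown, J. Durbin and J. M. Evans, Techniques for testing the constancy of regression relationships over time, *J. Roy. Statist. Soc. B* **37**, (1975), 149-192.

[6] Z. Cai, Regression quantiles for time series, *Econometric Theory* **18**, (2002), 169-192.

[7] P. Christoffersen, Evaluating interval forecasts, *International Economic Review* **39**, (1998), 841-862.

[8] D. Dai, K. Wu and D. N. Politis, Distributional conformal prediction for Markov processes, arXiv:2605.24848, (2026).

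[9] A. Derumigny and J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, *Ann. Statist.* **51**, (2023), 1510-1541.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, The reusable holdout: preserving validity in adaptive data analysis, *Science* **349**, (2015), 636-638.

[11] R. Engle and S. Manganelli, CAViaR: conditional autoregressive value at risk by regression quantiles, *J. Bus. Econom. Statist.* **22**, (2004), 367-381.

[12] J. C. Escanciano and J. Olmo, Backtesting parametric value-at-risk with estimation risk, *J. Bus. Econom. Statist.* **28**, (2010), 36-51.

[13] J. Franke, P. Mwita and W. Wang, Nonparametric estimates for conditional quantiles of time series, manuscript, (2013).

[14] I. G. Grama and M. H. Neumann, Asymptotic equivalence of nonparametric autoregression and nonparametric regression, *Ann. Statist.* **34**, (2006), 1701-1732.

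[15] Y. Gui, R. F. Barber and C. Ma, The cost of enforcing long-run coverage: a phase transition in online conformal prediction, arXiv:2611.21542, (2026).

[16] J. B. S. Haldane, On a method of estimating frequencies, *Biometrika* **33**, (1945), 222-225.

[17] H. M. Hudson, A natural identity for exponential families with applications in multiparameter estimation, *Ann. Statist.* **6**, (1978), 473-484.

[18] M. Liu, The price of hard coverage constraints in online conformal prediction, arXiv:2611.22646, (2026).

[19] M. G. Low, Bias-variance tradeoffs in functional estimation problems, *Ann. Statist.* **23**, (1995), 824-835.

[20] A. Sandroni, The reproducible properties of correct forecasts, *Internat. J. Game Theory* **32**, (2003), 151-159.

[21] C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10**, (1982), 1040-1053.

[22] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*, Springer, New York, 2005.
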